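# GLOBAL FLIP LAWS FOR TWO-LAYER NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent (GD) can respond to an unstable minimum by oscillating around it or by drifting to a flatter one. We identify the step size that separates these outcomes in overparameterized two-layer models, including matrix sensing, quadratic networks and ReLU networks with given activation patterns. If GD has a stable period-two orbit with one oscillating mode, then no interpolant of any width is linearly stable. This holds for all data, step sizes and amplitudes. Its local counterpart fixes the sign that bifurcation theories assume: at every regular local minimizer of sharpness with a simple top eigenvalue, the flip coefficient obeys the sharp bound $c_1\ge(\lambda_1-\lambda_2)/\|y\|^2$. For ReLU networks with one output, both laws hold without overparameterization or a spectral gap, and the local law allows weight decay. Explicit examples show that flat minima can be subcritical for symmetric factorizations, at minimal width, and at depth three.

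## 1 INTRODUCTION

A minimum of sharpness $\lambda$ repels GD once $\eta\lambda>2$, and two nonlinear effects then compete. A positive flip coefficient $c_1$ confines the iterates to a small period-two orbit. A positive drift coefficient $\mathcal D$ carries them along the set of minima toward lower sharpness. At which step size does the drift stop being able to end the oscillation, and is the loss of stability gradual when it does?

Anonymous (2027) compute both coefficients in wide networks near initialization. They find that $c_1$ can have either sign. For one sample and a step within $O(m^{-1/2})$ of the threshold at width $m$, they prove that $\mathcal D>0$ gives convergence under both signs. The sign therefore matters most where $\mathcal D=0$, in particular at the flattest minima. There, positivity is a hypothesis of the general theory (MacDonald & Vidal, 2026), and Gan (2026b) lists its explanation from first principles as an open problem.

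Our main result answers the first question without an asymptotic regime. Let $\mathsf S_*$ be the infimum of sharpness over all interpolants, and put $\eta_*=2/\mathsf S_*$. Theorem 4.1 shows that, in an overparameterized two-layer model, a stable single-mode period-two orbit can exist only if $\eta>\eta_*$. Its mean loss then satisfies

$$\bar L\le 4\,\frac{\eta\mathsf S_*-2}{2-\eta\lambda_\perp}\,L(0),$$

where $\lambda_\perp$ is the largest kernel curvature transverse to the oscillation. One stable interpolant, however distant, thus destabilizes every such orbit.

The same mechanism answers the second question. At a local minimizer of sharpness, with leading Hessian eigenvalues $\lambda_1>\lambda_2$, Theorem 5.1 gives

$$c_1\ge\frac{\lambda_1-\lambda_2}{\|y\|^2}.$$

When this minimizer is nondegenerate, stable cycles of full GD appear exactly at $\eta_*$ and grow continuously from zero amplitude (Corollary 5.2). ReLU networks with one output satisfy stronger statements. At every differentiable local minimum, either $\mathcal D>0$ or $c_1>0$ (Theorem 6.1). An activation region containing a stable minimum contains no period-two orbit with fixed readout signs, stable or not (Theorem 6.2).

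The proofs turn stability into duality. A spare neuron must not grow along a stable cycle, whichever sign its readout has. Together, these two conditions open a spectral gap in a symmetric matrix built from the two residuals. The gap makes those residuals a dual certificate for the semidefinite program that defines $\mathsf S_*$. Section 7 shows that the sign law fails if the spare neuron, the sign symmetry or the two-layer structure is removed.

## 2 RELATED WORK

**Flip coefficients and tangent drift.** Cohen et al. (2021) documented training at the edge of stability, and Damian et al. (2023) identified the sharpness-reducing feedback. Chen & Bruna (2023), Mulayoff & Stich (2026) and Gan (2026a,b) give derivative conditions for stable oscillation. MacDonald & Vidal (2026) analyze GD near flat minima under a positive cubic coefficient and further geometric assumptions. We use the residual formula for $c_1$ and the pairing of $c_1$ with $\mathcal D$ from Anonymous (2027). Their opposite signs occur at points with $\mathcal D>0$.

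**Cycles in solvable models.** Supercritical oscillation is known for single neurons and for fully observed matrix factorization, including deep factorization (Chen & Bruna, 2023; Ghosh et al., 2025; Litman, 2026; MacDonald & Vidal, 2026). These analyses rely on explicit descriptions of the minima. Our measurements are arbitrary, and no such description is available. For interval maps, a negative Schwarzian derivative restricts the coexistence of attractors (Singer, 1978). Convexity alone does not: logistic regression can have stable cycles while its minimizer is stable (Meng et al., 2024).

**Flat minima and spare columns.** Mulayoff & Michaeli (2020) and arXiv:2612.07630 (2026) study minimal sharpness in linear networks, and the latter identifies $2/\mathsf S_*$ as the step threshold for convergence from a set of positive measure. Ding et al. (2024) treat a trace notion of flatness in matrix recovery. Extracting a dual certificate from an unused column is a standard argument for local minima of factorized problems (Burer & Monteiro, 2005; Bach et al., 2008). We apply it to periodic orbits. Our link between multipliers and a symmetric block matrix follows the idea of Hill's formula (MacKay & Meiss, 1983). Corollary 5.2 uses the two-point functional of Litman (2026).

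## 3 SETUP AND THE TWO LOCAL COEFFICIENTS

Let $f:\mathbb R^P\to\mathbb R^n$, $r=f-y$ and $L=\frac12\|r\|^2$. The usual factor $1/n$ is absorbed into $f$ and $y$. Write $J=Df$, $K_\theta=JJ^\top$, $K_\theta[\alpha]=\alpha^\top K_\theta\alpha$ and $\mathsf S=\lambda_{\max}(D^2L)$.

At a local minimum, let $H=D^2L$ have top eigenvalue $\lambda=\lambda_1>0$ with unit eigenvector $v$. Put $z=D^3L[v,v,\cdot]$ and

$$\mathcal D:=\|P_{\ker H}z\|^2,\qquad \lambda c_1:=z^\top H^\dagger z-\tfrac13D^4L[v,v,v,v].\tag{1}$$

The flip is supercritical when $c_1>0$ and subcritical when $c_1<0$.

An interpolant is *regular* if $J$ has full row rank, and *simple* if $\lambda_1>\lambda_2$, with $\lambda_2=0$ when $n=1$. Near such a point the interpolants form a manifold $\mathcal M$, and $\mathcal D=\|\nabla_{\mathcal M}\mathsf S\|^2$. A *flat minimum* is a local minimizer of $\mathsf S$ among interpolants.

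**Proposition 3.1** (The coefficient at zero drift). *At a regular simple interpolant, let $e$ be the unit top eigenvector of $K_\theta$. Then $\mathcal D=0$ exactly when $\nabla_\theta K_\theta[e]=J^\top\nu$ for some $\nu\in\mathbb R^n$, with $e$ held fixed. In that case, with $q=D^2f[v,v]$,*

$$\lambda c_1=\|\nu\|^2+2\langle q,\nu\rangle-\tfrac43\langle Jv,D^3f[v,v,v]\rangle.\tag{2}$$

Our models have finitely many neuron types $\tau$. The neurons of type $\tau$ are the columns of $\Theta_\tau\in\mathbb R^{k_\tau\times m_\tau}$, and

$$f_i(\theta)=\frac12\sum_\tau\operatorname{tr}\big(\Theta_\tau^\top A_{i,\tau}\Theta_\tau\big)=\frac12\langle\theta,A_i\theta\rangle,\tag{3}$$

where each $A_{i,\tau}$ is symmetric. With $A(\alpha)=\sum_i\alpha_iA_i$, we have

$$J^\top\alpha=A(\alpha)\theta,\qquad K_\theta[\alpha]=\|A(\alpha)\theta\|^2,\qquad D^2L=J^\top J+A(r).$$

The model is *sign-symmetric* if there are orthogonal matrices $O_\tau$ with $O_\tau^\top A_{i,\tau}O_\tau=-A_{i,\tau}$ for all $i$. This covers three standard families.

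- Matrix sensing and completion, $f_i=\langle X_i,UV^\top\rangle$, with the symmetry $V\mapsto-V$.
- Quadratic networks, $f_i=\|U^\top x_i\|^2-\|V^\top x_i\|^2$, with the symmetry $U\leftrightarrow V$.
- Two-layer ReLU and leaky ReLU networks with any number of outputs, on a region where the preactivations have fixed nonzero signs. The types are the activation patterns.

A point has a *spare column* if the columns of every $\Theta_\tau$ are linearly dependent. This holds everywhere when $m_\tau>k_\tau$ for all $\tau$. It also holds after each neuron is split into two copies scaled by $2^{-1/2}$, which preserves $f$, $K$ and the GD trajectory.

Finally, let $\mathsf S_*$ be the infimum of $\mathsf S$ over interpolants of (3) of all widths, assumed to exist, and put $\eta_*=2/\mathsf S_*$. Both $f$ and $K$ are linear in the matrices $\Theta_\tau\Theta_\tau^\top$, so $\mathsf S_*$ is the value of a semidefinite program.

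## 4 STABLE CYCLES EXCLUDE STABLE MINIMA

A *cycle* is a pair $\theta_1\ne\theta_2$ exchanged by $\theta\mapsto\theta-\eta\nabla L(\theta)$. We use the weakest form of linear stability. A cycle is *stable* if

$$(I-\eta D^2L(\theta_2))(I-\eta D^2L(\theta_1))$$

has spectral radius at most one, and a minimum is stable if $\eta\mathsf S\le2$. Write

$$r(\theta_{1,2})=b\pm d,\qquad \bar K=\tfrac12(K_{\theta_1}+K_{\theta_2}),\qquad \bar L=\tfrac12\big(L(\theta_1)+L(\theta_2)\big).$$

Split $b=b_\parallel+b_\perp$ along and across $d$. Let $\lambda_\perp$ be the maximum of $\bar K[\alpha]$ over $\alpha\perp d$ with $\|\alpha\|\le1$. The cycle is *single-mode* if $\eta\lambda_\perp<2$. This is the finite-amplitude form of a simple top eigenvalue. It holds for the small cycles born at any regular simple interpolant when $\eta$ crosses $2/\lambda$.

**Theorem 4.1** (Global flip law). *In a sign-symmetric model, consider a stable cycle with a spare column, at any step $\eta>0$. Then $d\neq0$, and every interpolant $\theta_*$ of every width satisfies*

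$$\eta\big(K_{\theta_*}[d]+K_{\theta_*}[b]+\bar K[b_\perp]\big)\ge2\|d\|^2+4\|b\|^2+2\|b_\parallel\|^2.\tag{4}$$

*If the cycle is single-mode, then $\eta>\eta_*$, so no interpolant is stable, and*

$$\bar L\le4\,\frac{\eta\mathsf S_*-2}{2-\eta\lambda_\perp}\,L(0).\tag{5}$$

*Without the single-mode condition, $\eta\|A(b)\|_{\rm op}\ge1-\eta\mathsf S_*/2$.*

*Proof sketch.* Put $R_l=\eta A(r(\theta_l))$. Over one period a spare neuron is multiplied by $(I-R_2)(I-R_1)$. By sign symmetry, $(I+R_2)(I+R_1)$ has the same spectrum. Stability therefore prevents

$$\begin{pmatrix}R_1&\zeta I\\ \zeta I&R_2\end{pmatrix}$$

from having eigenvalue $1$ or $-1$ for any $\zeta>1$. Lowering $\zeta$ from infinity shows that, at $\zeta=1$, the spectrum avoids $(-1,1)$. Hence

$$\pm2(R_1+R_2)\preceq R_1^2+R_2^2.$$

We test one sign on $\theta_*$ and the other on a combination of the two cycle points. Adding the results gives (4). The full proof is in Appendix B. □

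The last assertion of the theorem excludes stable cycles of small loss at every fixed $\eta<\eta_*$, regardless of the number of modes. The theorem also holds for heavy-ball momentum $\beta\in[0,1)$, with $\eta$ replaced by $\eta/(1+\beta)$ (Appendix B.3).

## 5 FLAT MINIMA ARE SUPERCRITICAL

For the model (3), the last term of (2) vanishes, but $\langle q,\nu\rangle$ can be negative. Flatness limits how negative it can be.

**Theorem 5.1** (Local flip law). *In a sign-symmetric model, let $\theta_*$ be a regular simple flat minimum with a spare column. Then $\mathsf S(\theta_*)=\mathsf S_*$ and*

$$c_1\ge\frac{\lambda_1-\lambda_2}{\|y\|^2}>0.\tag{6}$$

*Equality is attained for every ratio $\lambda_2/\lambda_1\in(0,1)$.*

The bound involves neither the width, the dimension, the sample size nor the smallest kernel eigenvalue. It also supplies a converse to Theorem 4.1.

**Corollary 5.2** (Continuous onset at $\eta_*$). *Suppose in addition that the kernel of $\nabla^2_{\mathcal M}\mathsf S(\theta_*)$ consists only of directions generated by the rotations $\Theta_\tau\mapsto\Theta_\tau Q_\tau$, $Q_\tau\in O(m_\tau)$. For all small $\delta=\eta\mathsf S_*-2>0$, full GD has a stable single-mode cycle near $\theta_*$, with*

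$$\bar L=\frac{\mathsf S_*}{2c_1}\,\delta+O(\delta^2).$$

*If $m_\tau>k_\tau$ for all $\tau$, then $\eta_*$ is exactly the infimum of the steps at which a stable single-mode cycle exists anywhere in parameter space.*

## 6 ONE OUTPUT: EVERY MINIMUM AND EVERY CYCLE

Consider $f_i=\sum_ja_j\sigma(\langle w_j,x_i\rangle)$ with $\sigma$ a ReLU or leaky ReLU. Hidden biases are included by appending a constant to $x_i$. On an activation region,

$$f_i(\theta)=\sum_{j=1}^ma_j\langle w_j,x_{ij}\rangle\tag{7}$$

for fixed vectors $x_{ij}$. The next two theorems hold for arbitrary $x_{ij}$ and $m$. They require no interpolation, rank condition, spectral gap or flatness.

**Theorem 6.1** (Drift or supercriticality). *Add weight decay $\frac\gamma2\|\theta\|^2$, $\gamma\ge0$, to the loss of (7). At every local minimum with $\lambda>2\gamma$, and for every unit top eigenvector $v$,*

$$\mathcal D>0\qquad\text{or}\qquad c_1\ge\frac{(\lambda-\gamma)^2}{\lambda\|y\|^2}>0.$$

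The condition $\lambda>2\gamma$ says that $\eta\gamma<1$ at the threshold. If $H\succ0$, then $\mathcal D=0$ and the second alternative holds. Mulayoff & Stich (2026) prove that $H\succ0$, a simple top eigenvalue and $c_1>0$ give a stable cycle of GD for steps slightly above $2/\lambda$. Their sign condition is thus automatic for these networks.

**Theorem 6.2** (No cycle beside a stable minimum). *Let $\gamma=0$, and let $\theta_*$ be a local minimum of the loss of (7). Suppose GD has a cycle on which every readout $a_j$ keeps a fixed nonzero sign. Then $\eta\mathsf S(\theta_*)>2$ and*

$$\bar L-L(\theta_*)\le\big(\eta\mathsf S(\theta_*)-2\big)\big(L(0)-L(\theta_*)\big).$$

The cycle need not be stable, single-mode or close to $\theta_*$.

## 7 TESTS OF THE HYPOTHESES

Each structural hypothesis of Theorem 5.1 is needed.

**Proposition 7.1** (Subcritical flat minima). *There are regular simple flat minima with $c_1<0$ in each of the following models:*

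1. *symmetric sensing, $f_i=\frac12\langle A_i,\Theta\Theta^\top\rangle$, at every width;*
2. *asymmetric sensing, $f_i=\langle X_i,UV^\top\rangle$, at width one;*
3. *three-layer sensing, $f_i=\langle X_i,W_3W_2W_1\rangle$, at every width.*

All three examples use at most three $2\times2$ measurements. The third shows that the positivity known for fully observed deep factorization does not extend to general measurements.

Our results do not address longer periods or aperiodic attractors. Outside Section 6, they leave open stable cycles below $\eta_*$ that have $\eta\lambda_\perp\ge2$ and satisfy the last bound of Theorem 4.1. The ReLU statements concern fixed activation patterns, and we make no claim for nonhomogeneous activations.

## REFERENCES

Anonymous. Neural flip laws and tangent stabilization. Submitted to ICLR, 2027.

arXiv:2612.07630. Minimal sharpness of linear networks. Preprint, 2026.

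F. Bach, J. Mairal, and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.

S. Burer and R. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Mathematical Programming*, 2005.

L. Chen and J. Bruna. Beyond the edge of stability via two-step gradient updates. *ICML*, 2023.

J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.

L. Ding, D. Drusvyatskiy, M. Fazel, and Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. *Information and Inference*, 2024.

E. Gan. Product-stability: Provable convergence for gradient descent on the edge of stability. arXiv:2604.02653, 2026a.

E. Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026b.

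A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar, and Q. Qu. Learning dynamics of deep matrix factorization beyond the edge of stability. *ICLR*, 2025.

E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.

L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.

R. S. MacKay and J. D. Meiss. Linear stability of periodic orbits in Lagrangian systems. *Physics Letters A*, 1983.

S. Y. Meng, A. Orvieto, D. Y. Cao, and C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.

R. Mulayoff and T. Michaeli. Unique properties of flat minima in deep networks. *ICML*, 2020.

R. Mulayoff and S. U. Stich. On the stability of nonlinear dynamics in GD and SGD: Beyond quadratic potentials. *COLT*, 2026.

D. Singer. Stable orbits and bifurcation of maps of the interval. *SIAM Journal on Applied Mathematics*, 1978.

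## A PROOF OF THE ZERO-DRIFT FORMULA

*Proof of Proposition 3.1.* At an interpolant, $H=J^\top J$, $v=J^\top e/\sqrt\lambda$ and $u:=Jv=\sqrt\lambda\,e$. Differentiating $L$, as in Proposition 3.1 of Anonymous (2027), gives

$$z=J^\top q+2\sum_iu_iD^2f_i\,v=J^\top q+\nabla_\theta K_\theta[e],$$

$$D^4L[v,v,v,v]=3\|q\|^2+4\langle u,D^3f[v,v,v]\rangle.$$

Since $(\ker H)^\perp=\operatorname{range}J^\top$, the first claim follows. When $z=J^\top(q+\nu)$, full row rank gives $z^\top H^\dagger z=\|q+\nu\|^2$. Substitution into (1) proves (2). □

## B PROOF OF THE GLOBAL FLIP LAW

### B.1 A spectral gap from two-sided stability

**Lemma B.1.** *Let $R_1,R_2$ be symmetric matrices. Suppose neither $(I-R_2)(I-R_1)$ nor $(I+R_2)(I+R_1)$ has a real eigenvalue greater than one. Then $R_1^2+R_2^2\pm2(R_1+R_2)\succeq0$.*

*Proof.* For $\zeta\ge1$, consider the symmetric matrix

$$\mathcal H_\zeta=\begin{pmatrix}R_1&\zeta I\\ \zeta I&R_2\end{pmatrix}.$$

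An eigenvector $(x_1,x_2)$ with eigenvalue $s\in\{1,-1\}$ satisfies

$$\zeta x_2=(sI-R_1)x_1,\qquad \zeta x_1=(sI-R_2)x_2.$$

Then $x_1\ne0$ and $(I-sR_2)(I-sR_1)x_1=\zeta^2x_1$. The hypothesis excludes this for $\zeta>1$.

For large $\zeta$, every eigenvalue of $\mathcal H_\zeta$ lies outside $[-1,1]$. The eigenvalues are real and continuous in $\zeta$, so this remains true for all $\zeta>1$. In the limit, $\mathcal H_1^2\succeq I$. Applying this to $(x,\pm x)$ gives

$$\|x\pm R_1x\|^2+\|x\pm R_2x\|^2\ge2\|x\|^2,$$

which is the claim. □

### B.2 The residual certificate

*Proof of Theorem 4.1.* Multiplying all $A_i$ and $y$ by $\sqrt\eta$ reduces the statement to $\eta=1$. Put

$$A=A(d),\qquad N=A(b),\qquad R_{1,2}=N\pm A,\qquad \theta_{1,2}=\bar\theta\pm h,\qquad \chi=\langle h,Nh\rangle.$$

**Cycle identities.** The GD equations are $R_1\theta_1=2h$ and $R_2\theta_2=-2h$. Their sum and difference give

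$$N\bar\theta+Ah=0,\qquad A\bar\theta+Nh=2h.\tag{8}$$

Because $f$ is quadratic, $d_i=\langle h,A_i\bar\theta\rangle$ and $b+y=f(\bar\theta)+f(h)$. Combining the first of these with (8),

$$\langle h,N\bar\theta\rangle=\langle b,d\rangle,\qquad \langle\bar\theta,N\bar\theta\rangle=-\|d\|^2,\qquad \|d\|^2=2\|h\|^2-\chi.\tag{9}$$

Pairing the second with $2b$,

$$-2\langle b,y\rangle=\|d\|^2+2\|b\|^2-\chi.\tag{10}$$

These identities hold for every cycle of (3).

**Spare neurons.** Fix a type $\tau$, and choose a unit vector $o$ with $\Theta_\tau o=0$ at $\theta_1$. Since $\theta_2=(I-R_1)\theta_1$, the same holds at $\theta_2$. The subspace

$$\mathcal Z_\tau=\{xo^\top:x\in\mathbb R^{k_\tau}\}$$

lies in the kernel of both Jacobians, and $A_i$ acts on it as $A_{i,\tau}$. The two-step Jacobian therefore preserves $\mathcal Z_\tau$ and acts there as $(I-R_{2,\tau})(I-R_{1,\tau})$. By stability, this matrix has spectral radius at most one. Conjugation by $O_\tau$ turns it into $(I+R_{2,\tau})(I+R_{1,\tau})$. Lemma B.1 now gives

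$$A^2+N^2\pm2N\succeq0\tag{11}$$

for each type, and hence on the parameter space of every width.

If $d=0$, then $(I\pm N)^2$ both have spectral radius at most one. This forces $N=0$, and then $h=0$ by (8), a contradiction. Thus $d\neq0$.

**Testing on an interpolant.** We have $\langle\theta_*,N\theta_*\rangle=2\langle b,y\rangle$. The plus sign in (11), together with (10), yields

$$K_{\theta_*}[d]+K_{\theta_*}[b]\ge2\|d\|^2+4\|b\|^2-2\chi.\tag{12}$$

**Testing on the cycle.** Let $t=-\langle b,d\rangle/\|d\|^2$, so that $b+td=b_\perp$, and put $x=h-t\bar\theta$. The first equation of (8) gives

$$Ax=-A(b_\perp)\bar\theta,\qquad Nx=A(b_\perp)h.$$

By the parallelogram identity, $\|Ax\|^2+\|Nx\|^2=\bar K[b_\perp]$. By (9),

$$\langle x,Nx\rangle=\chi-2t\langle b,d\rangle-t^2\|d\|^2=\chi+\|b_\parallel\|^2.$$

The minus sign in (11) therefore gives

$$2\chi\le\bar K[b_\perp]-2\|b_\parallel\|^2.\tag{13}$$

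Inequalities (12) and (13) prove (4).

**Consequences.** Put $\ell=\|d\|^2+\|b\|^2=2\bar L>0$. Use $K_{\theta_*}\preceq\mathsf S(\theta_*)I$ in (4) and take the infimum over $\theta_*$:

$$(\mathsf S_*-2)\,\ell\ge(2-\lambda_\perp)\|b\|^2.$$

If $\lambda_\perp<2$, then (13) gives $\chi\le\|b\|^2$. Hence (10) gives $2\|b\|\|y\|\ge\ell$, and

$$\mathsf S_*-2\ge(2-\lambda_\perp)\frac{\ell}{4\|y\|^2}>0.$$

Since $\|y\|^2=2L(0)$, this proves (5) and $\eta>\eta_*$.

For the last assertion, put $\rho=\|N\|_{\rm op}$. There is nothing to prove if $\rho\ge1$. Otherwise (9) gives $\|d\|^2\ge\|h\|^2$, so $\chi\le\rho\|d\|^2$. Then (12) gives $\mathsf S_*\ell\ge(2-2\rho)\ell$. □

### B.3 Momentum

A heavy-ball cycle satisfies $(1+\beta)(\theta_1-\theta_2)=\eta\nabla L(\theta_1)$ and the same equation with the indices exchanged. It is thus a GD cycle at step $\eta/(1+\beta)$. The proof above used stability only to exclude a real multiplier $\zeta^2>1$ of that GD cycle.

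Such a multiplier gives a solution $\zeta^tx_t$ of the linearized GD recursion, with $x_t$ of period two. Choose $\omega>1$ with $\omega+\beta/\omega=(1+\beta)\zeta$. Then $\omega^tx_t$ solves the linearized heavy-ball recursion. Heavy-ball stability therefore excludes the multiplier as well.

## C PROOFS AT FLAT MINIMA

### C.1 The flip bound

*Proof of Theorem 5.1.* Write $\theta=\theta_*$. The function $\lambda_{\max}(K_\theta)$ is smooth nearby and equals $\mathsf S$ on $\mathcal M$. Regularity supplies a Lagrange multiplier $\nu$, which is the vector in Proposition 3.1. Put $A=A(e)$, $N=A(\nu)$ and $g=A\theta=\sqrt\lambda\,v$. The first-order condition reads

$$2A^2\theta=N\theta.$$

Pairing it with $\theta$ gives

$$2\langle\nu,y\rangle=\langle\theta,N\theta\rangle=2\lambda.\tag{14}$$

Take $\xi$ in a spare subspace $\mathcal Z_\tau\subset\ker J$, defined as in Appendix B.2. All cross terms between $\theta$ and $\xi$ vanish, so

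$$K_{\theta+s\xi}=K_\theta+s^2K_\xi,\qquad f(\theta+s\xi)=y+s^2f(\xi).$$

The second-order necessary condition for the Lagrangian $\lambda_{\max}(K)-\langle\nu,f\rangle$ is therefore $2\|A\xi\|^2\ge\langle\xi,N\xi\rangle$. This holds for every type. Conjugating by $O_\tau$ gives the other sign, so

$$2A^2\pm N\succeq0.\tag{15}$$

For any interpolant $\theta'$ of any width, the minus sign and (14) give

$$\mathsf S(\theta')\ge\|A\theta'\|^2\ge\tfrac12\langle\theta',N\theta'\rangle=\langle\nu,y\rangle=\lambda.$$

Thus $\lambda=\mathsf S_*$.

Now write $\nu=\nu_1e+\nu_\perp$ with $\nu_\perp\perp e$, and put $x=g-\frac{\nu_1}2\theta$. Since $Ag=\frac12J^\top\nu$ and $A\theta=J^\top e$, we have $Ax=\frac12J^\top\nu_\perp$. Also $\langle g,N\theta\rangle=e^\top K_\theta\nu=\lambda\nu_1$. Together with (14), this gives

$$\langle x,Nx\rangle=\langle g,Ng\rangle-\tfrac12\lambda\nu_1^2.$$

The plus sign in (15) yields

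$$2\langle q,\nu\rangle=\frac2\lambda\langle g,Ng\rangle\ge\nu_1^2-\frac{K_\theta[\nu_\perp]}\lambda\ge\nu_1^2-\frac{\lambda_2}{\lambda}\|\nu_\perp\|^2.$$

By (2),

$$\lambda c_1\ge2\nu_1^2+\Big(1-\frac{\lambda_2}\lambda\Big)\|\nu_\perp\|^2\ge\Big(1-\frac{\lambda_2}\lambda\Big)\|\nu\|^2.$$

Finally, (14) gives $\|\nu\|\ge\lambda/\|y\|$, which proves (6). The equality case is in Appendix E.1. □

### C.2 The branch of full GD

*Proof of Corollary 5.2.* Cycles $\bar\theta\pm h$ are the critical points with $h\neq0$ of

$$\mathcal E(\bar\theta,h)=\frac\eta2\big[L(\bar\theta+h)+L(\bar\theta-h)\big]-\|h\|^2.$$

At $(\theta_*,0)$ and $\eta=\eta_*$, its Hessian is $\operatorname{diag}(\eta H,\eta H-2I)$, with kernel $T_{\theta_*}\mathcal M\oplus\mathbb Rv$.

**Existence.** Write $\bar\theta=\vartheta+w$, with $\vartheta\in\mathcal M$ and $w$ normal at $\vartheta$. Write $h=pv(\vartheta)+x$, with $x\perp v(\vartheta)$. The implicit function theorem solves the critical equations for $(w,x)$. Since $\mathcal E$ is even in $h$, the solution has

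$$w=-\tfrac12p^2H^\dagger z+O(p^4),\qquad x=O(p^3).$$

Substitution gives the reduced function

$$G(\vartheta,p)=\tfrac12\big(\eta\mathsf S(\vartheta)-2\big)p^2-\tfrac14c(\vartheta,p^2,\eta)\,p^4,$$

where $c$ is analytic and

$$c(\theta_*,0,\eta_*)=\tfrac{\eta_*}2z^\top H^\dagger z-\tfrac{\eta_*}6D^4L[v,v,v,v]=c_1.$$

The construction is invariant under small rotations. Restrict $\vartheta$ to a slice transverse to the rotation orbit. On this slice $Q=\nabla^2_{\mathcal M}\mathsf S(\theta_*)$ is positive definite.

Consider the equations $p^{-2}\partial_\vartheta G=0$ and $p^{-1}\partial_pG=0$ in the unknowns $(\vartheta,p^2)$. At $(\theta_*,0)$ and $\eta=\eta_*$, their Jacobian is block triangular with diagonal blocks $\frac{\eta_*}2Q$ and $-c_1$. They therefore have a solution

$$\vartheta=\theta_*+O(\delta),\qquad p^2=\delta/c_1+O(\delta^2).$$

Theorem 5.1 makes $p$ real for small $\delta>0$. The derivatives along the orbit vanish by invariance, so this is a cycle. Its mean loss is $\frac12\lambda p^2+O(p^4)$. As $\delta\to0$, we have $d/\|d\|\to\pm e$ and $\bar K\to K_{\theta_*}$. Hence $\eta\lambda_\perp\to2\lambda_2/\lambda_1<2$.

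**Stability.** Let $T$ be the two-step Jacobian. Passing to sum and difference coordinates gives

$$\det\big(D^2\mathcal E+(\zeta-1)\operatorname{diag}(I,-I)\big)=\pm\det(\zeta^2I-T).$$

Put $\zeta=1+p^2\omega$, with $\omega$ in a bounded subset of $\mathbb C$. At a critical point, the change to coordinates $(\vartheta,p,w,x)$ acts on this matrix by a congruence. Choosing coordinates orthonormal at $\theta_*$, the congruence tends to an orthogonal one. The $(w,x)$ block stays invertible, and its coupling to $(\vartheta,p)$ tends to zero. The Schur complement is therefore

$$D^2G+p^2\omega\operatorname{diag}(I,-1)+o(p^2)=p^2\Big[\operatorname{diag}\big(\tfrac{\eta_*}2Q+\omega I,\,-2c_1-\omega\big)+o(1)\Big],$$

where $Q$ now acts on all of $T_{\theta_*}\mathcal M$.

By Hurwitz's theorem, the $\dim\mathcal M+1$ multipliers near one have the form $(1+p^2\omega)^2$, with the values $\omega$ converging to $-2c_1$ and the eigenvalues of $-\frac{\eta_*}2Q$. Negative limits give multipliers inside the unit circle. The number of zero limits equals the dimension of the rotation orbit of $\theta_*$. Rotating the cycle produces at least that many multipliers equal to one, which accounts for all of them. The remaining multipliers converge to $(1-2\lambda_i/\lambda_1)^2<1$ for $2\le i\le n$.

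The cycle is thus stable. The last assertion follows from Theorem 4.1. □

## D PROOFS FOR ONE OUTPUT

For the model (7), $A(\alpha)$ acts on neuron $j$ by

$$(a,w)\mapsto(\langle p,w\rangle,\,ap),\qquad p=p_j(\alpha):=\sum_i\alpha_ix_{ij}.$$

### D.1 Drift or supercriticality

*Proof of Theorem 6.1.* Put $B=A(r)+\gamma I$, $u=Jv$ and $q=D^2f[v,v]$. Then

$$B\theta=0,\qquad H=J^\top J+B,\qquad z=J^\top q+2A(u)v,\qquad D^4L[v,v,v,v]=3\|q\|^2.$$

Suppose $\mathcal D=0$. Since $H\succeq0$ and $z\in\operatorname{range}H$, we have $z^\top H^\dagger z\ge2\langle z,\xi\rangle-\langle\xi,H\xi\rangle$ for every $\xi$. Hence

$$\lambda c_1\ge4\langle A(u)v,\xi\rangle-\|J\xi-q\|^2-\langle\xi,B\xi\rangle.\tag{16}$$

We first build $\xi^0$ with $J\xi^0=q$, one neuron at a time. Write the neuron as $(a,w)$ and its part of $v$ as $(v_a,v_w)$. Put $s=p_j(r)$ and $p=p_j(u)$. Stationarity says

$$\langle s,w\rangle=-\gamma a,\qquad as=-\gamma w.$$

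The neuron contributes $2v_a\langle v_w,x_{ij}\rangle$ to $q_i$.

**Case $a=0$.** If $\gamma=0$, the $ww$ block of $H$ vanishes. Positive semidefiniteness makes the corresponding rows vanish, so $s=0$ and $v_w=0$. If $\gamma>0$, then $w=0$ and the neuron decouples in $H$. Its eigenvalues are nonnegative and symmetric about $\gamma$, so they are at most $2\gamma<\lambda$. Again $v_w=0$. In both cases the contribution to $q$ vanishes, and we set $\xi^0_j=0$.

**Case $a\ne0$.** Set $\xi^0_j=(0,2v_av_w/a)$, which reproduces the neuron's contribution to $q$. The vector $(a,-w)$, supported on this neuron, lies in $\ker J$. By stationarity it is an eigenvector of $H$ with eigenvalue $2\gamma$. It is therefore orthogonal to $v$, which gives

$$\langle w,v_w\rangle=av_a,\qquad \langle s,v_w\rangle=-\gamma v_a.$$

The $w$ component of $Hv=\lambda v$ is $ap+v_as=(\lambda-\gamma)v_w$. Pairing it with $v_w$ gives

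$$a\langle p,v_w\rangle=(\lambda-\gamma)\|v_w\|^2+\gamma v_a^2.$$

Consequently,

$$4\langle A(u)v,\xi_j^0\rangle-\langle\xi_j^0,B\xi_j^0\rangle=\frac{8v_a^2}{a}\langle p,v_w\rangle-\gamma\|\xi_j^0\|^2\ge(2\lambda-3\gamma)\|\xi_j^0\|^2\ge0.$$

**Conclusion.** Insert $\xi=\xi^0+t\theta$ in (16). Since $B$ is block diagonal, $B\theta=0$, $J\theta=2f$ and $\langle A(u)v,\theta\rangle=\|u\|^2$, we obtain

$$\lambda c_1\ge4t\|u\|^2-4t^2\|f\|^2\qquad\text{for all }t\in\mathbb R.$$

In both cases above, $v_a\langle s,v_w\rangle\le0$. Thus $\langle v,Bv\rangle\le\gamma$ and $\|u\|^2\ge\lambda-\gamma>0$. In particular $f\neq0$, and optimizing over $t$ gives

$$\lambda c_1\ge\frac{(\lambda-\gamma)^2}{\|f\|^2}.$$

Finally, $\langle\theta,B\theta\rangle=0$ gives $\langle f-y,f\rangle\le0$, so $\|f\|\le\|y\|$. □

### D.2 Cycles in an activation region

*Proof of Theorem 6.2.* At $\theta_*$, every $s=p_j(r(\theta_*))$ vanishes. This follows from stationarity if $a_j\ne0$, and from the first case above if $a_j=0$. Hence $r(\theta_*)$ is orthogonal to every value of $f$, and

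$$L(\theta)=L(\theta_*)+\tfrac12\|f(\theta)-f(\theta_*)\|^2.$$

We may therefore replace $y$ by $f(\theta_*)$. Rescale to $\eta=1$ and use the notation of Appendix B.2.

Let one neuron take the values $(a_1,w_1)$ and $(a_2,w_2)$ on the cycle. Put $\alpha=a_1-a_2$ and $\Delta=w_1-w_2$. The two updates of $w$ give

$$p_j(r(\theta_1))=\Delta/a_1,\qquad p_j(r(\theta_2))=-\Delta/a_2.$$

The two updates of $a$ then read $a_1\alpha=\langle\Delta,w_1\rangle$ and $a_2\alpha=\langle\Delta,w_2\rangle$. Subtracting, $\alpha^2=\|\Delta\|^2$.

Let $E$ be the map $(a,w)\mapsto(\langle\Delta,w\rangle,a\Delta)$. Its eigenvalues lie in $\{0,\alpha,-\alpha\}$. On this neuron $R_1=E/a_1$ and $R_2=-E/a_2$ commute. Since $a_1a_2>0$,

$$A^2-N^2+2N=R_1+R_2-R_1R_2=\frac{E^2-\alpha E}{a_1a_2}\succeq0.$$

Here $h=\frac12(\alpha,\Delta)$ and $N=-\alpha E/(2a_1a_2)$. The neuron therefore contributes $-\alpha^4/(4a_1a_2)$ to $\chi$, and so $\chi\le0$.

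Now (10), and the displayed matrix inequality tested on $\theta_*$, give

$$-2\langle b,y\rangle\ge\|d\|^2+2\|b\|^2,\qquad K_{\theta_*}[d]\ge-4\langle b,y\rangle\ge2\|d\|^2+4\|b\|^2.$$

With $\ell=\|d\|^2+\|b\|^2>0$, it follows that

$$\big(\mathsf S(\theta_*)-2\big)\|d\|^2\ge4\|b\|^2\ge\frac{\ell^2}{\|y\|^2}>0.$$

Since $\|d\|^2\le\ell$, both claims follow. □

## E THE EXAMPLES

In each example the labels are the outputs at the stated point. The kernel there is diagonal and positive definite, with its first entry strictly largest. The point is thus a regular simple interpolant, and $e$ is the first coordinate vector. Every interpolant $\theta$ satisfies $\mathsf S(\theta)\ge K_\theta[e]$, which is how we verify flatness.

### E.1 Equality, and failure without sign symmetry

For $0<\beta<1$ and $\kappa>0$, take

$$A_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A_2=\beta\begin{pmatrix}1&0\\0&-\kappa\end{pmatrix}.$$

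Let $\Theta\in\mathbb R^{2\times m}$ have first entry one and all other entries zero. Then $y=(0,\beta/2)$ and $K=\operatorname{diag}(1,\beta^2)$.

At any point, $K_\theta[e]=\|\Theta\|_F^2$. The constraint $f_2=\beta/2$ forces this to be at least one, so our point is flat. We have $\nu=(0,2/\beta)$ and $q_2=-\beta\kappa$. By (2),

$$c_1=4/\beta^2-4\kappa.$$

For $\kappa=1$, rotation by a right angle is a sign symmetry, and $c_1=(1-\beta^2)/\|y\|^2$. This is equality in (6). For $\kappa>\beta^{-2}$ we get $c_1<0$, which proves Proposition 7.1(1).

### E.2 Failure without a spare column

For $U,V\in\mathbb R^2$, take

$$f=\Big(U_1V_2+U_2V_1,\ \ \tfrac12(U_1V_1-5U_2V_2),\ \ \tfrac12(U_1V_2-U_2V_1)\Big)$$

at $U=V=(1,0)$. Here $K=\operatorname{diag}(2,\frac12,\frac12)$.

Nearby interpolants have $U_2=V_2=0$ and $U_1V_1=1$. Hence $K_\theta[e]=U_1^2+V_1^2\ge2$, and the point is flat. We have $\nu=(0,4,0)$ and $q_2=-\frac52$. Thus $2c_1=16-20<0$, which proves Proposition 7.1(2).

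### E.3 Failure at depth three

Let $a=(1,0)^\top$, $b=(1,\frac16)^\top$ and $w=(1,-6)^\top$, so that $a^\top b=a^\top w=1$ and $b^\top w=0$. Put

$$E=aa^\top-3bb^\top,\qquad F=4aa^\top-6(ab^\top+ba^\top),\qquad \Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Use the measurements $(X_1,X_2,X_3)=(E,F/3,\Omega/6)$ and the point $(W_3,W_2,W_1)=(w,1,w^\top)$, padded with zeros to any width.

**The coefficient.** The nonzero part of the gradient of $\langle X,W_3W_2W_1\rangle$ is $(Xw,\,w^\top Xw,\,X^\top w)$. Therefore

$$\nabla f_1=g:=(a,1,a),\qquad 3\nabla f_2=(4a-6b,\,4,\,4a-6b),\qquad 6\nabla f_3=(\Omega w,0,-\Omega w).$$

These vectors are orthogonal, and $K=\operatorname{diag}(3,\frac{26}9,\frac{37}{18})$. Moreover,

$$\nabla_\theta K_\theta[e]=2D^2f_1\,g=2(a+Ea,\,2,\,a+Ea)=3\nabla f_2,$$

so $\nu=(0,3,0)$. With $v=g/\sqrt3$,

$$\langle q,\nu\rangle=\tfrac23\big(a^\top Fa+2a^\top Fw\big)=-8,\qquad \langle Jv,D^3f[v,v,v]\rangle=2a^\top Ea=-4.$$

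Formula (2) gives $3c_1=9-16+\frac{16}3$, that is, $c_1=-\frac59$.

**Flatness.** Let $Z$ be the symmetric matrix with $a^\top Za=3$ and $a^\top Zb=b^\top Zb=1$. It spans the common kernel of the three measurements. Every interpolant therefore has

$$M:=W_3W_2W_1=ww^\top+sZ\qquad\text{for some }s\in\mathbb R.$$

The layer gradients $G_l=\partial f_1/\partial W_l$ satisfy $G_3G_2G_1=EMEME=:Y$. The arithmetic–geometric mean inequality and Hölder's inequality for Schatten quasi-norms give

$$K_\theta[e]=\sum_l\|G_l\|_F^2\ge3\Big(\prod_l\|G_l\|_F\Big)^{2/3}\ge3\big(\sigma_1(Y)^{2/3}+\sigma_2(Y)^{2/3}\big).$$

Since $Ea=a-3b$, we have $a^\top MEa=1$ and $b^\top MEa=-2s$. Hence

$$\sigma_1(Y)\ge a^\top Ya=1-12s^2.$$

The matrix $E$ is invertible, and $\det M$ is a nonzero multiple of $s(1+2s)$. Thus $\sigma_2(Y)=|\det Y|/\sigma_1(Y)$ is at least a positive multiple of $s^2$ for small $s$. For some constants $c,C>0$ and all small $s$,

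$$\mathsf S(\theta)\ge3+c|s|^{4/3}-Cs^2\ge3.$$

The point is a flat minimum at every width, which proves Proposition 7.1(3). □
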